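\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{tikz}
\newcommand{\NP}{\textsf{NP}}
\newcommand{\PSPACE}{\textsf{PSPACE}}
\begin{document}
\title{How Hard Is It to Recognize\\ Stackelberg Resilient Games?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A game is \emph{Stackelberg $k$-resilient} if its equilibrium payoffs stay the same when any $k$ agents, in any order, may make absolute commitments. Landis and Schwartzbach introduced this property and gave lower bounds for deciding it. We determine its exact complexity for finite extensive-form games with perfect recall and no chance moves, under pure subgame perfect equilibrium with ties allowed.

\smallskip
For each fixed $k\ge1$, deciding $k$-resilience is $\Pi^p_{k+1}$-complete if $k$ is odd and $\Sigma^p_{k+1}$-complete if $k$ is even. When $k$ is part of the input the problem is \PSPACE-complete, although each commitment can enlarge the game exponentially.

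\smallskip
We also show that resilience is not downward closed, contrary to a theorem of Landis and Schwartzbach. Every nonempty finite set of positive integers is the set of values of $k$ for which some game of perfect information fails to be $k$-resilient.
\end{abstract}

\section{Introduction}
An \emph{absolute commitment} binds an agent's future moves, publicly and permanently, in a way that may depend on how other agents go on to bind theirs. To see what such commitments can do, consider a client who wants a house. She can buy an expensive prefabricated one from a supplier, or pay an advance to a builder. The builder can disappear with the advance or do the work, for which he needs materials from the same supplier. Ordinarily the supplier delivers on time, so the builder works and the client hires him. Now let the supplier commit as follows:
\begin{quote}
``\emph{Any order placed by the builder will be delivered late.}''
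\end{quote}
Late delivery is costly for the supplier. It also makes the job so unattractive that the builder would disappear, so the client buys the prefabricated house. If the client and the builder can commit as well, she has a reply:
\begin{quote}
``\emph{I will hire the builder exactly if he commits to finishing the job.}''
\end{quote}
Both prefer a late house to no deal, and the supplier's threat becomes useless. Thus the success of an attack depends on who else can commit. Moreover, the first commitment is a function of the second, which is a function of the third, so the commitments quickly become too large to write down.

Commitment by a leader goes back to von Stackelberg \cite{vS34}, and its algorithmic study to Conitzer and Sandholm \cite{CS06}. We use the model of Hall-Andersen and Schwartzbach \cite{HAS21}, which is motivated by smart contracts and has been applied to transaction fees and decentralized exchanges \cite{LS23,LS24b}. For a \emph{given} order of commitments, they show that computing an equilibrium is $\Sigma^p_k$-hard with $k$ commitments and imperfect information, and \PSPACE-hard with an unbounded number. They list the corresponding upper bounds as open, the obstacle being the size of the commitments.

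Landis and Schwartzbach \cite{LS24a} call a game \emph{Stackelberg $k$-resilient} if \emph{no} list of $k$ committing agents changes its equilibrium payoffs. They reduce circuit satisfiability to the failure of $1$-resilience, state that the argument extends to \PSPACE-hardness for unboundedly many agents, and decide resilience efficiently for two-agent games of perfect information. They also assert that $k$-resilience implies $\ell$-resilience for $\ell\le k$. We are not aware of any later improvement on these results.

\subsection{Our Results}
Throughout, games are finite, have perfect recall and have no chance moves, and equilibria are pure and subgame perfect. As in the definition of resilience in \cite{LS24a}, equilibria need not be unique, and we impose no tie-breaking rule. Our main result gives the exact complexity for every fixed number of commitments.

\begin{theorem}[Fixed Number of Commitments, Theorems~\ref{thm:upper} and~\ref{thm:hardk}]\label{main1}
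For each fixed $k\ge1$, deciding Stackelberg $k$-resilience is $\Pi^p_{k+1}$-complete if $k$ is odd and $\Sigma^p_{k+1}$-complete if $k$ is even. Hardness holds for games of imperfect information with $k+4$ agents and utilities in $\{0,1,2\}$.
\end{theorem}

Already for $k=1$ this is one level above the bound of \cite{LS24a}. The dependence on parity arises because commitments act as quantifiers in the \emph{reverse} of the order in which they are made. For the upper bound we replace each commitment by one number and one bit. For the lower bound we build a game in which all lists but one are harmless. The same tools handle an unbounded number of commitments.

\begin{theorem}[Any Number of Commitments, Theorems~\ref{thm:upper} and~\ref{thm:pspace}]\label{main2}
Deciding $k$-resilience with $k$ part of the input is \PSPACE-complete, and so is deciding full resilience. Hardness holds for generic games of perfect information.
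\end{theorem}

The new statement here is membership in \PSPACE. Hardness, also for perfect information, is stated in \cite{LS24a} without a reduction, and we supply one. Finally, we show that the downward closure theorem of \cite{LS24a} is false.

\begin{theorem}[No Downward Closure, Theorems~\ref{thm:example} and~\ref{thm:pattern}]\label{main3}
Some generic three-agent game of perfect information is $3$-resilient but neither $1$- nor $2$-resilient. For every nonempty $K\subseteq[m]$, some game of perfect information with $m+2$ agents is $k$-resilient exactly for $k\in[m+2]\setminus K$.
\end{theorem}

\section{Preliminaries}
Games are given as explicit trees with rational utilities. An \emph{outcome} is the utility vector $x$ of a leaf, and $x_i$ is the utility of agent $i$. We write $\Omega$ for the set of outcomes of the game $G$ under study, and $[i\le t]$ for $\{x\in\Omega: x_i\le t\}$, and similarly for other inequalities. A game is \emph{generic} if no agent is indifferent between two leaves.

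Let $E(H)$ be the set of equilibrium outcomes of a game $H$. A given profile can be tested for equilibrium in polynomial time: for each subgame, agent and leaf, check whether the agent can reach the leaf by deviating and prefers it. Suppose that agent $p$ owns the root of $H$ and that its children $H_a$ are subgames with $E(H_a)\ne\emptyset$. An equilibrium of $H$ consists of an equilibrium of each child and a best choice at the root, so
\begin{equation}\label{eq:root}
E(H)=\Big\{x\in\bigcup_a E(H_a)\;:\;x_p\ge\max_a\min_{y\in E(H_a)}y_p\Big\}.
\end{equation}

Let $\Gamma_k=\Pi^p_{k+1}$ for odd $k$ and $\Gamma_k=\Sigma^p_{k+1}$ for even $k$. This is the class given by $k+1$ alternating quantifier blocks, the innermost being existential. Deciding quantified Boolean formulas with such a prefix and a CNF matrix is $\Gamma_k$-complete \cite{Sto76,Wra76}. With an unrestricted prefix it is \PSPACE-complete \cite{SM73}.

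\subsection{Commitments and Resilience}
We recall the definitions of \cite{HAS21,LS24a}. A \emph{cut} for agent $i$ keeps a nonempty set of actions at each information set of $i$. The \emph{trivial} cut keeps all actions. We write $H|c_1\cdots c_j$ for the game that remains after cuts $c_1,\dots,c_j$ by distinct agents. The game $C_i(H)$ has a root owned by $i$, with a child $H|c$ for each cut $c$ of $i$. Commitments are public, so these children are separate subgames. For a list $P=(p_1,\dots,p_k)$ of distinct agents, let $C_P(G)=C_{p_1}(\cdots C_{p_k}(G)\cdots)$.

\begin{definition}[Stackelberg Resilience, \cite{LS24a}]
A game $G$ with $n\ge k$ agents is \emph{$k$-resilient} if $E(C_P(G))=E(G)$ for all lists $P$ of $k$ distinct agents. It is \emph{fully resilient} if it is $n$-resilient.
\end{definition}

Let $R(P)$ be the union of the sets $E(G|c_1\cdots c_k)$ over all cuts by the agents in $P$. It contains $E(G)$ and does not depend on the order of $P$. Call $G$ \emph{$P$-solvable} if all these sets are nonempty, as they are under perfect information. The game $C_P(G)$ is a tree of commitment moves ending in the games $G|c_1\cdots c_k$, each of which occurs. Hence it has an equilibrium exactly if $G$ is $P$-solvable.

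\section{Equilibria with Absolute Commitments}\label{sec:structure}
In this section we describe $E(C_P(G))$ without expanding the game. We assume that $G$ is $P$-solvable and name the agents so that $P=(1,\dots,k)$. Put $G_j=C_{(j+1,\dots,k)}(G)$, so that $G_0=C_P(G)$ and $G_k=G$. For a word $\sigma=Q_1\cdots Q_j$ over $\{\exists,\forall\}$ and a \emph{target} $U\subseteq\Omega$, define
\[
W(\sigma,U)\quad:\Longleftrightarrow\quad Q_jc_j\,\cdots\,Q_1c_1:\ E(G_j|c_1\cdots c_j)\cap U\ne\emptyset,
\]
where $c_i$ ranges over the cuts of $i$ in $G_j$. This is true for $U=\Omega$ and false for $U=\emptyset$. It stays true if $U$ grows or if a $\forall$ becomes an $\exists$.

The reversed quantifiers are familiar from Howard's metagames \cite{How71}. Supporting an outcome by punishing all alternatives is the idea behind inducible regions \cite{LCC84,LC10,HAS21}. The next lemma carries this idea through an arbitrary quantifier prefix. Its proof was suggested by the reward order used for parity games \cite{VJ00}.

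\begin{lemma}[Eliminating a Commitment]\label{lem:elim}
Let $|\sigma|=j<k$ and $p=j+1$. Then $W(\sigma,U)$ holds if and only if, for some real $t$,
\begin{equation}\label{eq:elim}
W(\sigma\exists,\;U\cap[p\ge t])\quad\text{and}\quad W(\sigma\forall,\;U\cup[p\le t]).
\end{equation}
Moreover, $t$ may be restricted to the utilities of agent $p$.
\end{lemma}
\begin{proof}
View $W(\sigma,U)$ as a game in which $c_j,\dots,c_1$ are chosen in turn, the existential ones by \emph{Verifier} and the universal ones by \emph{Falsifier}. A cut of an agent $i\le j$ in $G_j=C_p(G_p)$ consists of an independent cut in each child $G_p|a$. So this game is played in all children at once, and either side may follow a separate strategy in each. Let $E_a$ be the set of equilibrium outcomes of child $a$ after all cuts. Let $W_a(X)$ say that Verifier can force $E_a\cap X\ne\emptyset$ when playing in child $a$ alone. If she cannot, Falsifier can force $E_a\cap X=\emptyset$. The cuts of $i$ in $G_p|a$ are the restrictions of its cuts in $G_p$. Hence $W(\sigma Q,X)$ is equivalent to $Qa:W_a(X)$.

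Suppose (\ref{eq:elim}) holds. Verifier forces an outcome $x^b\in E_b\cap U\cap[p\ge t]$ in some child $b$, and an outcome $x^a\in E_a\cap(U\cup[p\le t])$ in every other child $a$. Among those of these outcomes that lie in $U$, let $x$ be best for $p$. Then $x_p\ge t$, so $x_p\ge x^a_p$ for all $a$. By (\ref{eq:root}), $x$ is an equilibrium outcome.

Conversely, suppose $W(\sigma,U)$ holds. Then $W(\sigma\exists,U)$ holds, since otherwise Falsifier makes every $E_a$ miss $U$. Let $t$ be the largest utility of $p$ that satisfies the first half of (\ref{eq:elim}). If the second half fails, Falsifier can force $E_b\subseteq[p>t]\setminus U$ in some child $b$. By the maximality of $t$, he can force $E_a\cap U\cap[p>t]=\emptyset$ in all other children. By (\ref{eq:root}), every equilibrium outcome then lies in $[p>t]$, and hence outside $U$. This is a contradiction. \qed
\end{proof}

Iterating the lemma shows that $W(\sigma,U)$ holds exactly if Verifier wins the following \emph{threshold game}. Call agent $i$ an \emph{ally} if $Q_i=\exists$ and an \emph{enemy} if $Q_i=\forall$. For $p=j+1,\dots,k$ in turn, Verifier names a number $t$, and Falsifier does one of two things:
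\begin{itemize}
\item he declares $p$ an ally, and $[p<t]$ is deleted from the target; or
\item he declares $p$ an enemy, and $[p\le t]$ is added to the target.
\end{itemize}
Verifier wins if the final target $U$ satisfies
\begin{equation}\label{eq:final}
Q_kc_k\,\cdots\,Q_1c_1:\ E(G|c_1\cdots c_k)\cap U\ne\emptyset.
\end{equation}
These are cuts in $G$ itself, so they have polynomial size. Verifier may \emph{pass} by naming a number below all utilities, which leaves the target unchanged. To show that Falsifier wins, it suffices to answer numbers that are utilities of $p$.

Define the \emph{threshold} $\tau_j(P)$ of agent $j$ as the least $t$ such that $W(\exists^{j-1}\forall,[j\le t])$ holds. Thus $\tau_j(P)\le t$ exactly if Verifier wins the threshold game in which the agents before $j$ start as allies, $j$ starts as an enemy, and the target is $[j\le t]$.

\begin{lemma}[Equilibrium Outcomes]\label{lem:box}
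$E(C_P(G))=\{x\in R(P): x_j\ge\tau_j(P)\text{ for all }j\in P\}$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:elim} with $\sigma=\exists^{j-1}$ and $U=\{x\}$. The first half of (\ref{eq:elim}) requires $t\le x_j$ and is otherwise independent of $t$. Among these $t$, the second half is weakest at $t=x_j$. Hence $W(\exists^{j-1},\{x\})$ holds exactly if $W(\exists^j,\{x\})$ holds and $\tau_j(P)\le x_j$. Finally, $W(\exists^0,\{x\})$ says that $x\in E(C_P(G))$, and $W(\exists^k,\{x\})$ says that $x\in R(P)$. \qed
\end{proof}

Call a game \emph{strict} if it has perfect information and no agent is indifferent between distinct outcomes. By (\ref{eq:root}), a strict game has one equilibrium outcome. Cuts and commitments preserve strictness, so Lemma~\ref{lem:box} has the following consequence.

\begin{corollary}\label{cor:strict}
If $G$ is strict, then $C_P(G)$ has a single equilibrium outcome $y$, and no other $x\in R(P)$ satisfies $x_j\ge y_j$ for all $j\in P$.
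\end{corollary}

We need two more facts about thresholds.

\begin{lemma}[Moving to the Front]\label{lem:front}
Let $P'$ be obtained from $P$ by moving $j$ to the front. Then $\tau_i(P')\le\tau_i(P)$ for every $i\in P$ other than $j$. In particular, if $x\in E(C_P(G))$ is a best outcome in $\Omega$ for $j$, then $x\in E(C_{P'}(G))$.
\end{lemma}
\begin{proof}
For $i>j$, the definitions of the two thresholds differ only in the order of adjacent existential quantifiers. For $i<j$, Verifier follows in $P'$ her winning strategy for $P$, pretending at the turn of $j$ that $j$ is declared an ally. The pretended target is always contained in the real one. The real formula (\ref{eq:final}) therefore arises from the pretended one by enlarging the target and moving $\exists c_j$ inward. Both steps preserve truth. The last claim follows from Lemma~\ref{lem:box}, since $\tau_j(P')$ is at most the largest utility of $j$. \qed
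\end{proof}

\begin{lemma}[Defense]\label{lem:defense}
Let $j\in P$, and let $q$ come after $j$ in $P$ or lie outside $P$. Suppose that $q$ has a unique worst outcome $z$ and a strategy in $G$ that rules out $z$. If $j$ has a strategy in $G$ under which all possible outcomes lie in $\{z\}\cup[j>t]$, then $\tau_j(P)>t$.
\end{lemma}
\begin{proof}
Let $c_j$ commit $j$ to this strategy in every copy of $G$ inside $G_j$. For any $c_1,\dots,c_{j-1}$, agent $q$ can rule out $z$ in $G_j|c_1\cdots c_j$: it makes the trivial cut if it has a commitment move, and then follows its strategy. So $z$ is not an equilibrium outcome, and all equilibrium outcomes lie in $[j>t]$. \qed
\end{proof}

\section{Deciding Resilience}
In this section we prove the upper bounds. Resilience says that no equilibrium outcome is lost and that none is gained. By Lemma~\ref{lem:box}, the first condition needs the thresholds to be low, and the second may need them to be high. Used directly, this gives only the conjunction of a $\Sigma^p_{k+1}$ and a $\Pi^p_{k+1}$ condition. We show that the costliest threshold, that of the leader, needs to be bounded only from above.

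Call an outcome \emph{old} if it lies in $E(G)$ and \emph{new} otherwise. Let $\mu_i$ be the least utility of agent $i$ at an old outcome.

\begin{lemma}\label{lem:benefit}
If $E(C_P(G))$ contains a new outcome, then it contains a new outcome $y$ with $y_j\ge\mu_j$ for some $j\in P$.
\end{lemma}
\begin{proof}
We use the notation of Section~\ref{sec:structure}. Suppose that every new $y\in E(G_0)$ has $y_j<\mu_j$ for all $j\in P$. Let $H_0=G_0$. For $j=1,\dots,k$, let $H_j$ be a child of $H_{j-1}$ that attains the maximum in (\ref{eq:root}), and let $\theta_j$ be that maximum. Then $H_j$ has the form $G_j|c_1\cdots c_j$, and $E(H_j)\subseteq E(H_{j-1})\subseteq E(G_0)$. If $E(H_{j-1})$ contains a new outcome, then $\theta_j<\mu_j$, so a worst outcome for $j$ in $E(H_j)$ is new as well. By induction, $\theta_j<\mu_j$ for all $j$.

We claim that for $j=k,\dots,0$ there are cuts $d_1,\dots,d_j$ such that all equilibrium outcomes of $G_j|d_1\cdots d_j$ are old. For $j=k$, take the trivial cuts. Given such cuts for $j$, start from $H_{j-1}$. In the child where agent $j$ chooses $d_j$, replace the cuts of agents $1,\dots,j-1$ by $d_1,\dots,d_{j-1}$, and leave the other children alone. By (\ref{eq:root}), every equilibrium outcome $y$ of the resulting game has $y_j\ge\mu_j$. If $y$ comes from the modified child, it is old. Otherwise $y_j>\theta_j$ gives $y\in E(H_{j-1})\subseteq E(G_0)$, and $y$ is old by our supposition. This proves the claim. For $j=0$ it contradicts the hypothesis of the lemma. \qed
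\end{proof}

\begin{lemma}[Criterion for Resilience]\label{lem:criterion}
Suppose that $G$ is $P$-solvable for every list $P$ of length $k$. Then $G$ is $k$-resilient if and only if every such list, with first agent $p$, satisfies the following:
\begin{enumerate}
\item[(a)] $\tau_i(P)\le x_i$ for all $i\in P$ and all old $x$;
\item[(b)] no new $y\in R(P)$ has both $y_p\ge\mu_p$ and $y_i\ge\tau_i(P)$ for all $i\in P\setminus\{p\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:box}, (a) says that $E(G)\subseteq E(C_P(G))$. Given (a), an outcome violating (b) is a new member of $E(C_P(G))$. So both conditions are necessary. Conversely, suppose that some list yields a new outcome. Take $y$ and $j$ from Lemma~\ref{lem:benefit} and move $j$ to the front. By Lemmas~\ref{lem:box} and~\ref{lem:front}, $y$ violates (b) for the resulting list. \qed
\end{proof}

\begin{theorem}\label{thm:upper}
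Given $G$ and $P$, the set $E(C_P(G))$ can be computed in polynomial space. Deciding $k$-resilience is in \PSPACE\ when $k$ is part of the input, and in $\Gamma_k$ for each fixed $k\ge1$.
\end{theorem}
\begin{proof}
Solvability says that for all cuts there is an equilibrium, which is a $\Pi^p_2$ condition. If it fails, $E(C_P(G))$ is empty. If it holds, we decide whether $x\in E(C_P(G))$ by solving the threshold game with the empty word and target $\{x\}$. This game has $k$ rounds, and (\ref{eq:final}) quantifies over objects of polynomial size, so depth-first search uses polynomial space. Trying all lists decides resilience.

Now fix $k$. There are polynomially many lists. If $i$ is the $j$th agent of $P$, Lemma~\ref{lem:elim} expresses ``$\tau_i(P)\le t$'' as a monotone Boolean formula of polynomial size, whose atoms have the form
\begin{multline*}
Q_kc_k\cdots Q_{j+1}c_{j+1}\;\forall c_j\;\exists c_{j-1}\cdots\exists c_1\,\exists s:\\
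s\text{ is an equilibrium of }G|c_1\cdots c_k\text{ with outcome in }U.
\end{multline*}
Such an atom has at most $k-j+2$ blocks, the innermost being existential. For $j=1$ it is in $\Gamma_k$. For $j\ge2$ it has at most $k$ blocks, so both it and its negation are in $\Gamma_k$. The same is true of the \NP\ statements $x\in E(G)$ and $x\in R(P)$. Also, $y_p\ge\mu_p$ is the disjunction of the statements $x\in E(G)$ over $x\in[p\le y_p]$.

In (a) and (b), the atoms with $j=1$ occur only positively. Finally, $G$ is $k$-resilient exactly if either $E(G)=\emptyset$, or all lists satisfy solvability, (a) and (b). As $\Pi^p_2\subseteq\Gamma_k$, this is a monotone combination of polynomially many $\Gamma_k$ statements. Renaming their variables apart and merging their prefixes puts it in $\Gamma_k$. \qed
\end{proof}

\section{Hardness of Resilience}
In this section we prove the matching lower bounds. Encoding a formula in one order of commitments is not enough, because resilience concerns all orders. Each reduction therefore has one part that evaluates the formula and another that neutralizes the unintended orders.

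\begin{theorem}\label{thm:hardk}
For each fixed $k\ge1$, deciding $k$-resilience is $\Gamma_k$-hard, even for games with $k+4$ agents and utilities in $\{0,1,2\}$.
\end{theorem}
\begin{proof}
Let $\Phi=\cdots\forall V_3\,\exists V_2\,\forall V_1\,\exists V_0\;\varphi$ have blocks $V_k,\dots,V_0$, with the odd blocks universal and $\varphi$ in CNF. We may assume that every variable occurs in $\varphi$ and that every clause is listed twice. We may also assume that $\varphi$ is satisfiable, by adding a fresh variable of $V_1$ to all clauses.

\medskip\noindent\emph{The game.}
The agents are $0,1,\dots,k$ and $b,r,g$. Agent $i$ \emph{owns} the variables in $V_i$. By odd and even agents we mean agents in $[k]$. The outcomes are $T,F,X$, the outcomes $z^2,\dots,z^k$, and an outcome $w^i$ for each odd agent $i\ge3$. For $2\le i\le k$, let $Z_i$ consist of those of $z^i,z^{i+1},w^i$ that exist. All utilities are $1$, with these exceptions:
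\begin{itemize}
\item agent $1$ gets $2$ at $F$, and $0$ at every $z^i$ and $w^i$;
\item agent $i\in\{2,\dots,k\}$ gets $2$ at $X$, and $0$ on $Z_i$;
\item at $X$, agent $r$ gets $2$ and agent $g$ gets $0$.
\end{itemize}
These vectors are distinct. At the root, agent $1$ ends the game at $T$ or continues. Then $g$ ends it at $F$ or enters one of two subgames.

In the \emph{order test} $O$, agent $1$ picks $i\in[k]$. Agent $i$ then chooses between $T$ and $o^i$, where $o^i=z^{i+1}$ for $i<k$ and $o^k=F$.

In the \emph{formula test} $H$, agent $1$ has three kinds of moves. It can end the game at any $w^i$. It can \emph{check} a variable $v$ of an even agent, after which $b$ picks one of the literals $v,\neg v$. Or it can \emph{evaluate}, after which $r$ either ends the game at $T$ or picks a clause, from which $b$ picks a literal. Once a literal is picked, the owner of its variable assigns the variable a value. The outcome is $T$ if the literal is true and $X$ otherwise. All nodes for one variable form an information set, a standard device for consistency \cite{CH01,HAS21}. All other information sets are singletons. Recall is perfect: the variables of agent $1$ are reached only after it evaluates, and the other owners move at most once on each path.

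\medskip\noindent\emph{Step 1: the formula test.}
Say that a cut \emph{fixes} a variable if it keeps only one value. If only agents in $[k]$ make cuts, the following hold.
\begin{enumerate}
\item[(i)] Suppose that the even agents fix all their variables, and that some satisfying assignment uses only values that were kept. Then the cut version of $H$ has an equilibrium outcome other than $X$.
\item[(ii)] Suppose that some variable of an even agent is not fixed, or that $V_1,\dots,V_k$ are fixed to values with no satisfying extension. Then agent $1$ can commit to one move at the root of $H$ so that every equilibrium of $H$ yields $X$.
\end{enumerate}
For (i), let the owners follow the assignment, let $b$ always pick a true literal, let $r$ choose $T$, and let agent $1$ make a best available move at the root. Every check and every clause leads to $T$. Since clauses are doubled, a subgame can start only at the root, at the node of $r$, or just after a check. From these nodes, play reaches only fixed variables, and agent $1$ cannot reach its own variables by deviating. So no deviation is profitable.

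For (ii), in the first case agent $1$ checks the unfixed variable, whose owner can obtain $X$ against either literal. In the second case agent $1$ evaluates. Any strategy of agent $0$ then leaves some clause false, and $r$ can obtain $X$ by picking it.

\medskip\noindent\emph{Step 2: only $T$ is at stake.}
The game is $P$-solvable for all $P$. By (\ref{eq:root}), it suffices to find an equilibrium of an arbitrary cut version of $H$. Rank $X$ above $T$ and $T$ above the $w^i$. Working upward through the subgames, choose a profile that reaches a leaf of highest rank in each. The utility of agent $1$ is monotone in the rank. A deviation by another agent can only change $X$ into $T$, which benefits nobody who moves in $H$. So the profile is an equilibrium.

In $G$ and in every $C_P(G)$, each of the agents $1$ and $g$ can secure utility $1$. Hence all equilibrium outcomes lie in $\{T,F\}$. We have $F\in E(G)$, since $F$ is a best outcome for both $1$ and $g$. We also have $T\in E(G)$, since $T$ is a best outcome for $g$ and an equilibrium outcome of one of the tests. For $k\ge2$ that test is $O$, and for $k=1$ it is $H$, by (i).

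The vectors $F$ and $T$ differ only in that $F_1>T_1$. Since $E(C_P(G))$ is nonempty, Lemma~\ref{lem:box} shows that it contains $F$, and that it contains $T$ unless $1\in P$ and $\tau_1(P)>1$. Thus $G$ is $k$-resilient exactly if, for every list $P$ of length $k$ that contains agent $1$, Verifier wins the following threshold game. The agents before $1$ are allies, agent $1$ is an enemy, and the target is $\Omega\setminus\{F\}$.

In the strategies below, Verifier names $0$ or $1$ for some of $2,\dots,k,g$ and otherwise passes. \emph{We may assume that every agent for whom she names $1$ is declared an ally.} Indeed, if such an agent is declared an enemy, then either the target becomes $\Omega$, or it becomes $\Omega\setminus\{X\}$ and $g$ is already an ally. She then wins by passing, in the second case by committing $g$ to $F$.

\medskip\noindent\emph{Step 3: Verifier wins if $P\ne(1,\dots,k)$.}
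Call an agent \emph{friendly} if it is an ally or lies outside $P$. Verifier wins if, at the end, $T$ is in the target, $g$ is friendly, and for each $i\in[k]$ either $i$ is friendly or $o^i$ is in the target. To see this, let $g$ enter $O$ and let every friendly $i$ choose $T$ there. Allies commit to these moves, and for agents outside $P$ they are optimal. Whatever the other cuts are, these moves extend to an equilibrium, and its outcome is in the target.

Suppose first that some $h\in\{2,\dots,k\}$ is friendly from the start. Verifier names $1$ for $g$ and for $h+1,\dots,k$ if their turns come, and otherwise passes. Then $g,h,\dots,k$ are friendly and $T,z^2,\dots,z^h$ are never deleted, so she wins.

Otherwise $P$ is a permutation of $[k]$ that starts with $1$, and some $h\ge3$ precedes $h-1$. Verifier names $1$ for $h,\dots,k$, names $0$ for $h-1$, and otherwise passes. Then $g,h,\dots,k$ are friendly and $T,z^2,\dots,z^{h-1}$ are never deleted. If $h-1$ is declared an ally, she wins. If it is declared an enemy, then $o^{h-1}=z^h$ is added to the target. It stays there because the turn of $h$ is over, and again she wins.

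\medskip\noindent\emph{Step 4: for $P=(1,\dots,k)$, Verifier wins exactly if $\Phi$ is true.}
Let $\Phi$ be true. Verifier names $1$ for the even agents and passes for the odd ones. The target retains $T$ and all $w^i$. The even agents are allies, and at worst the odd agents are all enemies. Then the quantifiers of (\ref{eq:final}) match those of $V_k,\dots,V_1$ in $\Phi$. From the cut of each odd agent, Verifier reads an assignment by taking any kept value of each variable. She lets each even agent fix the values prescribed by a winning strategy for $\Phi$. By (i), $H$ has an equilibrium outcome $T$ or $w^i$. Entering $H$ is then optimal for $g$, so the whole game has an equilibrium outcome in the target.

Let $\Phi$ be false. We may assume that Verifier names only $0$, $1$ or $2$. If she names $0$ for $i$, Falsifier declares $i$ an enemy, which adds $Z_i$. Otherwise he declares $i$ an ally, which deletes at least $Z_i$. The final target $U$ omits $F$. For every ally $i$, it also omits $z^i$ and, if it exists, $w^i$, since no later set $Z_l$ contains them.

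Falsifier now refutes (\ref{eq:final}). Agent $1$ commits to continuing at the root. Let $i$ be the last enemy. Then $o^i\notin U$, and agents $1$ and $i$ commit to reaching $o^i$ in $O$. If some odd agent $l$ is an ally, agent $1$ commits to $w^l\notin U$ in $H$. Otherwise the odd agents fix their variables according to a refutation of $\Phi$, reading assignments from the cuts of the even agents as above. Since $c_1$ is chosen last, (ii) lets agent $1$ force the outcome $X$ in $H$. Agent $g$ prefers $F$ to $X$, and each of its other options yields an outcome outside $U$. So Falsifier wins.

Hence $G$ is $k$-resilient if and only if $\Phi$ is true. \qed
\end{proof}

Under perfect information, there are no information sets to keep the occurrences of a variable consistent. We instead give each variable its own agent, and read the variable as true when that agent is an ally.

\begin{theorem}\label{thm:pspace}
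Deciding full resilience is \PSPACE-hard for generic games of perfect information.
\end{theorem}
\begin{proof}
Let $\Psi$ be a quantified CNF formula whose variables are quantified in the order $v_1,\dots,v_m$. The agents are $A,D,1,\dots,m$.

\medskip\noindent\emph{The game.}
First $D$ enters a subgame $H$ or continues along the \emph{main path}. Then $A$ ends the game at $e^0$ or continues. Each $i=1,\dots,m-1$ in turn ends it at $e^i$ or continues. Finally, agent $m$ either continues to the leaf $x$, or leaves the main path for a node where $A$ chooses between $s$ and $e^m$.

In $H$, agent $D$ ends the game at a leaf $\top$ or continues, and then $A$ ends it at a leaf $\bot$ or continues. Next $D$ picks a clause, and $A$ picks a literal in it. After a literal $v_i$, agent $i$ chooses between a \emph{positive} and a \emph{negative} leaf. After a literal $\neg v_i$ the game ends, and $N_i$ denotes the set of these leaves. Let $L$ be the set of leaves of $H$. Put $\kappa^i=\top$ if $v_i$ is universal and $\kappa^i=\bot$ otherwise.

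For an assignment $\alpha$ to an initial segment of the variables, let $U_\alpha\subseteq L$ consist of $\top$, the positive leaves, and each $N_i$ such that $v_i$ is either false, or unassigned and existential. The agents rank the leaves as follows, with any strict order inside each group:
\begin{align*}
A:\quad&x\succ s\succ\text{the rest};\\
D:\quad&s\succ L\setminus U_\emptyset\succ x\succ\text{the rest, with $e^1$ last};\\
i:\quad&s\succ\{e^0,\dots,e^{i-1}\}\succ L\setminus(N_i\cup\{\kappa^i\})\succ\kappa^i\succ N_i\\
&\phantom{s}\succ x\succ\{e^i,\dots,e^m\},\text{ with $e^{i+1}$ last if $i<m$}.
\end{align*}

\medskip\noindent\emph{Step 1: only one order matters.}
Backward induction gives $E(G)=\{s\}$. All agents prefer $s$ to every leaf other than $s$ and $x$. By Corollary~\ref{cor:strict}, resilience fails exactly if some order of all the agents yields $x$. By Lemma~\ref{lem:front}, we need only consider orders that start with $A$.

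Let $P^*=(A,D,1,\dots,m)$. In any other order $P$ that starts with $A$, some agent $i\in[m]$ comes before its predecessor $q$ in $(D,1,\dots,m)$. If $i$ leaves the main path at its node, every possible outcome except $e^i$ is better for $i$ than $x$. The leaf $e^i$ is worst for $q$, who can rule it out by leaving the main path earlier. By Lemma~\ref{lem:defense}, $\tau_i(P)>x_i$, so $P$ does not yield $x$.

In $P^*$ we have $\tau_i(P^*)\le x_i$ for every $i\in[m]$. Indeed, the agents before $i$ can commit to staying on the main path, and $A$ can commit to $e^m$. Only $e^i,\dots,e^m$ and $x$ then remain possible. Also $\tau_A(P^*)\le x_A$ and $x\in R(P^*)$. By Lemma~\ref{lem:box}, resilience fails exactly if $\tau_D(P^*)\le x_D$. This means that Verifier wins the threshold game with ally $A$, enemy $D$ and target $U_\emptyset\cup\{x,e^0,\dots,e^m\}$.

We show that she wins exactly if $\Psi$ is true, which suffices because \PSPACE\ is closed under complement. Note that (\ref{eq:final}) is true if the allies can jointly force a leaf of $G$ in the target, and false if the enemies can jointly force a leaf outside it. Let $t_i$ be the utility of agent $i$ at $\kappa^i$.

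\medskip\noindent\emph{Step 2: $\Psi$ is true.}
Verifier builds an assignment $\alpha$ under which the rest of $\Psi$ stays true. She maintains that the target contains $U_\alpha\cup\{e^0\}$ and that the agents of true variables are allies.

For a universal $v_i$ she names $t_i$. If $i$ is declared an ally, she sets $v_i$ to true, and within $L\cup\{e^0\}$ only $N_i$ is deleted. If $i$ is declared an enemy, she sets $v_i$ to false, and $N_i$ is added. For an existential $v_i$ that should be false, she passes. For one that should be true, she names $t_i$. If $i$ is then declared an ally, the invariant is kept. Otherwise the target contains $\top$, $\bot$ and $e^0$, and she wins by passing, since $A$ can force one of these leaves.

If the invariant is kept to the end, the allies force the target as follows. On the main path $A$ chooses $e^0$. In $H$ it continues and picks a true literal, and allies choose positive leaves.

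\medskip\noindent\emph{Step 3: $\Psi$ is false.}
Falsifier builds an assignment $\alpha$ under which the rest of $\Psi$ stays false. He maintains that the part of the target inside $L$ is contained in $U_\alpha$ and that the agents of false variables are enemies. Let Verifier name $t$ for $i$.

Suppose that $v_i$ is universal. If $t>t_i$, he declares $i$ and all later agents allies. This deletes $\top$ for good, and he wins because $D$ can force $\top$. If $t\le t_i$, he picks a value that keeps the formula false. He declares $i$ an ally if this value is true, and an enemy otherwise. The latter adds at most $N_i\cup\{\top\}$ inside $L$, so the invariant is kept.

Suppose that $v_i$ is existential, so that both values keep the formula false. If $t\ge t_i$, he declares $i$ an ally and sets $v_i$ to true, and $N_i$ is deleted. If $t<t_i$, he declares $i$ an enemy and sets $v_i$ to false, and at most $N_i$ is added inside $L$.

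At the end, $D$ enters $H$, continues and picks a false clause, and enemies choose negative leaves. As $\bot\notin U_\alpha$, this forces a leaf outside the target. \qed
\end{proof}

\section{Failure of Downward Closure}
The proof of downward closure in \cite{LS24a} argues that an attack survives when a further agent is given the last commitment, because that commitment comes too late to serve as a threat. However, it can serve as a promise demanded by an earlier agent. This is what happens in the story from the introduction, which is shown in Fig.~\ref{fig:example}.

\begin{figure}
\centering
\begin{tikzpicture}
\node[draw,circle] (a) at (0,0) {$2$};
\node[draw,circle] (b) at (2.5,0) {$3$};
\node[draw,circle] (c) at (5,0) {$1$};
\node (s) at (7.7,0) {$s=(3,4,4)$};
\node (x) at (0,-1.3) {$x=(4,2,1)$};
\node (y) at (2.5,-1.3) {$y=(2,1,3)$};
\node (z) at (5,-1.3) {$z=(1,3,2)$};
\draw[line width=0.5mm] (a)--(b) (b)--(c) (c)--(s);
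\draw (a)--(x) (b)--(y) (c)--(z);
\end{tikzpicture}
\caption{Agent $1$ is the supplier, agent $2$ the client and agent $3$ the builder. Play starts on the left, and the equilibrium without commitments is drawn in bold.}
\label{fig:example}
\end{figure}

\begin{theorem}\label{thm:example}
The game in Fig.~\ref{fig:example} is $3$-resilient, but neither $1$-resilient nor $2$-resilient.
\end{theorem}
\begin{proof}
Without commitments the outcome is $s$. For $P=(1)$ or $P=(1,2)$, let agent $1$ commit to $z$ unconditionally. Then agent $3$ would choose $y$, so agent $2$ chooses $x$. This is the best outcome for agent $1$, so both lists yield $x$.

All agents prefer $s$ to $y$ and $z$, so by Corollary~\ref{cor:strict} every list yields $s$ or $x$. By Lemma~\ref{lem:front}, it suffices to exclude $x$ for the two full lists that start with agent $1$.

For $P=(1,3,2)$, let agent $3$ commit to continuing. Whatever agent $1$ cuts, agent $2$ can secure $s$ or $z$, and prefers both to $x$. So the outcome is $s$ or $z$, and $\tau_3(P)\ge2>x_3$.

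For $P=(1,2,3)$, let agent $2$ commit to continuing if agent $3$ commits to continuing, and to $x$ otherwise. This rules out $y$. Whatever agent $1$ cuts, agent $3$ can secure $s$ or $z$, and prefers both to $x$. So $\tau_2(P)\ge3>x_2$. In both cases Lemma~\ref{lem:box} excludes $x$. \qed
\end{proof}

With more agents, we can arrange that an attack needs every member of a given group to commit, and fails as soon as anybody else can.

\begin{theorem}\label{thm:pattern}
For every nonempty $K\subseteq[m]$, there is a strict game with $m+2$ agents that is $k$-resilient exactly for $k\in[m+2]\setminus K$.
\end{theorem}
\begin{proof}
The agents are $a,b,1,\dots,m$. The outcomes are $s,z,d^a,d^b$ and $x^k$ for $k\in K$. First $a$ chooses $d^a$ or continues, then $b$ chooses $d^b$ or $z$ or continues, and then $a$ chooses $z$ or continues. Next agent $1$ picks a branch $k\in K$. In branch $k$, each of $k+1,\dots,m$ in turn chooses $z$ or continues, and then $a$ chooses $x^k$ or continues. In the \emph{last stage}, each of $1,\dots,k$ in turn chooses $s$ or continues. If they all continue, the outcome is $z$. The rankings are as follows, with any strict order inside each group:
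\begin{align*}
a:\quad&s\succ d^b\succ\{x^k:k\in K\}\succ d^a\succ z;\\
b:\quad&s\succ d^a\succ\{x^k:k\in K\}\succ d^b\succ z;\\
i:\quad&\{x^k:k\ge i\}\succ s\succ d^a\succ d^b\succ\{x^k:k<i\}\succ z.
\end{align*}
Backward induction gives $E(G)=\{s\}$. By Corollary~\ref{cor:strict}, every list yields $s$ or some $x^k$.

Suppose that $P$ yields $x^k$. We show that $P$ consists of exactly the agents $1,\dots,k$. Each of $a$ and $b$ can rule out its worst outcome $z$, by choosing $d^a$ or $d^b$ respectively. Moreover, $a$ can confine the outcome to $\{z,d^b\}$, and $b$ can confine it to $\{z,d^a\}$. If either is in $P$, Lemma~\ref{lem:defense} applied to the first of them in $P$ excludes $x^k$. So $a,b\notin P$.

An agent $i>k$ can choose $z$ in all branches $l<i$. Every possible outcome except $z$ is then better for $i$ than $x^k$. Lemma~\ref{lem:defense} with $q=a$ shows that $i\notin P$. Finally, suppose that some $i\le k$ is not in $P$. Then the last stage of branch $k$ yields $s$ under all cuts by $P$. So $a$ never chooses $x^k$, contradicting $x^k\in R(P)$. Thus every list whose length is not in $K$ yields $s$.

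Conversely, let $k\in K$ and $P=(1,\dots,k)$. Suppose that agent $1$ commits to branch $k$ and that all agents in $P$ commit to continuing in its last stage. Backward induction then gives $x^k$, so $x^k\in R(P)$. All agents in $P$ prefer $x^k$ to $s$. By Corollary~\ref{cor:strict}, $P$ does not yield $s$, and the game is not $k$-resilient. \qed
\end{proof}

\end{document}
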